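\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Proximal Iteratively Reweighted Algorithms\\ Converge without Coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Lu, Wei, Lin and Yan for the Proximal Iteratively REweighted (PIRE) algorithm assumes a coercive objective. Later theorems on convergence of the whole sequence assume coercivity or bounded iterates. In sparse regression with fewer observations than unknowns, coercivity fails for every bounded penalty. This paper replaces it by a much weaker condition: far from the origin, the angle between a point and a reweighted subgradient at that point is asymptotically at most a right angle. For data definable in an o-minimal structure, we prove that PIRE and its two splitting versions then converge to a stationary point. The path length is bounded uniformly over bounded sets of starting points, so the original $O(1/N)$ rate becomes $O(1/N^2)$. For the parallel version, no larger angle can be allowed. The condition holds for the least squares loss with coordinate, group and fused penalties, whatever the design matrix. For these models we also prove that PIRE is bounded for an arbitrary concave penalty, without definability. For the logistic loss, we prove that PIRE is bounded on all data sets if and only if the derivative of the penalty does not decay exponentially.
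\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}F(x)=\lambda f(g(x))+h(x),
\end{equation}
where $\lambda>0$ and $\underline F=\inf F$ is finite. The following conditions are assumed throughout.
\begin{itemize}
\item[\textbf{C1}] $f:\R^d_+\to\R_+$ is continuous, concave and nondecreasing.
\item[\textbf{C2}] $g:\R^n\to\R^d_+$ has convex components.
\item[\textbf{C3}] $h$ is differentiable and $\nabla h$ is $L$-Lipschitz.
\end{itemize}
Both $f$ and $g$ may be nonsmooth, and $h$ may be nonconvex. Lu, Wei, Lin and Yan \cite{lu} introduced the Proximal Iteratively REweighted (PIRE) algorithm for (\ref{eq:P}), together with a parallel version (PIRE-PS) and an alternating version (PIRE-AU). Their analysis uses one more condition.
\begin{itemize}
\item[\textbf{C4}] $F(x)\to\infty$ as $\|x\|\to\infty$.
\end{itemize}
Their main result is that the iterates $x^k$ are bounded, that their accumulation points are stationary, and that $\min_{k<N}\|x^{k+1}-x^k\|^2=O(1/N)$.

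Condition C4 excludes many of the models for which PIRE was designed. Suppose that $h(x)=\frac12\|Ax-b\|^2$ and that $A$ has fewer rows than columns. If $f$ is bounded, then $F$ is bounded on $\ker A$, so C4 fails. This happens for the smoothly clipped absolute deviation (SCAD), the minimax concave penalty (MCP), the capped-$\ell_1$ penalty $\min\{t,\theta\}$, the exponential penalty $1-e^{-t}$, the fraction penalty $t/(1+t)$ and the penalty $\arctan t$. It also happens in the multi-task experiment of \cite{lu}, which combines a capped-$\ell_1$ penalty with 617 features and at most 468 training samples per task. Without C4, the argument of \cite{lu} does not produce even one accumulation point.

\subsection{Related Works}

The strongest general convergence results for (\ref{eq:P}) rest on the Kurdyka--{\L}ojasiewicz (KL) inequality \cite{kurdyka,abs}. It gives convergence of the whole sequence for reweighted methods \cite{ochs,sun}, for versions with extrapolation \cite{yu} and for block methods \cite{xu}. A nonsmooth concave term can be handled by a primal--dual potential \cite{banert,liu}. Rates are studied in \cite{wang}, and the avoidance of saddle points in \cite{bai}. Josz \cite{josz} obtained uniform length bounds for gradient descent on definable functions whose continuous gradient trajectories are bounded.

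In these results boundedness is assumed, or is derived from a bounded level set. By itself, the KL argument leaves the alternative that the sequence either converges or tends to infinity \cite{abrs}. The inequality cannot simply be extended to unbounded level sets. For $F(x)=|x|/(1+|x|)$, a KL inequality valid at all points where $F$ is close to $1$ would give a half-line finite length. Gradient inequalities at infinity, with the weight $\|x\|$, have been studied for smooth tame functions \cite{kos,dacunto,dg}. We use this weight below.

Some special cases can be treated without coercivity by known methods. For convex problems that have a solution, the proximal gradient method is Fej\'er monotone. Global error bounds \cite{luo,tseng} apply to problems with quadratic and polyhedral structure, and that approach is suited to piecewise quadratic models such as least squares with SCAD or MCP. Products of projections onto finitely many affine subspaces have bounded orbits \cite{meshulam}; see also \cite{block}. From this one can deduce that PIRE is bounded when $h$ is the least squares loss, $g(x)=|x|$ and the step size is at most $1/L$. We know of no such result for general losses and general maps $g$.

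\subsection{Contributions}

We replace C4 by an angle condition, C5 below, which C4 implies. Under this condition and for definable data, PIRE, PIRE-PS and PIRE-AU converge with uniformly bounded length and rate $O(1/N^2)$ (Theorems \ref{thm:main} and \ref{thm:split}). Boundedness is part of the conclusion. The main new tool is a barrier which limits how far the iterates can travel while the objective falls toward a given level. The angle in C5 is optimal for PIRE-PS (Proposition \ref{prop:sharp}).

Under a structural condition, C6 below, which C4 also implies, PIRE and PIRE-PS are bounded with no definability assumption (Theorems \ref{thm:bdd} and \ref{thm:split}). Both conditions hold, for all data, in the usual regression models (Corollary \ref{cor:models}). For the logistic loss we determine exactly which separable penalties keep PIRE bounded on all data sets (Theorem \ref{thm:log}).

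\section{Proximal Iteratively Reweighted Algorithm}

Norms are Euclidean, and $\partial$ is the subdifferential of convex analysis. Fix $W>0$ and define the set of weights at $x$ by
\[
\mathcal W(x)=\bigl\{w\in[0,W]^d:\ f(y)\le f(g(x))+\ip{w}{y-g(x)}\ \text{ for all }y\in\R^d_+\bigr\}.
\]
We assume that it is nonempty at the iterates. For large $W$ this holds whenever $f$ is Lipschitz, as are the penalties above and the smoothed $\ell_p$ and logarithmic penalties. Bounded weights are also needed in the limiting argument of \cite{lu}. Write
\[
\mathcal R(x,w)=\nabla h(x)+\lambda\,\partial\ip{w}{g}(x).
\]
As in \cite{lu}, a point $x$ is \emph{stationary} if $0\in\mathcal R(x,w)$ for some $w\in\mathcal W(x)$.

\begin{algorithm}[h]
\caption{PIRE \cite{lu}}
\textbf{Input:} $x^0\in\R^n$ and $\mu>L/2$. \textbf{For} $k=0,1,\dots$
\begin{enumerate}
\item Choose $w^k\in\mathcal W(x^k)$.
\item Set $x^{k+1}=\arg\min_x\ \lambda\ip{w^k}{g(x)}+\ip{\nabla h(x^k)}{x}+\frac\mu2\|x-x^k\|^2$.
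\end{enumerate}
\end{algorithm}

We isolate the properties shared by PIRE and its splitting versions. Fix $D\in\R$ and $\alpha,\beta>0$. For a tuple $\tau=(x,x^+,w,r)$ put
\[
\Delta(\tau)=\|x^+-x\|,\qquad
E(\tau)=h(x^+)+\lambda f(g(x))+\lambda\ip{w}{g(x^+)-g(x)}.
\]
We call $\tau$ a \emph{step} if $F(x)\le D$, $w\in\mathcal W(x)$, $r\in\mathcal R(x^+,w)$ and
\begin{equation}\label{eq:step}
E(\tau)\le F(x)-\alpha\Delta(\tau)^2,\qquad \|r\|\le\beta\Delta(\tau).
\end{equation}
Since $w\in\mathcal W(x)$, every step satisfies $\underline F\le F(x^+)\le E(\tau)\le D$. Hence
\[
\Delta(\tau)\le\bar\Delta:=\sqrt{(D-\underline F)/\alpha}.
\]
A \emph{run} is a sequence of steps $\tau_k=(x^k,x^{k+1},w^k,r^k)$, $k\ge0$. With $E_k=E(\tau_k)$ and $\Delta_k=\Delta(\tau_k)$, a run satisfies
\begin{equation}\label{eq:desc}
F(x^{k+1})\le F(x^k)-\alpha\Delta_k^2,\qquad E_{k+1}\le E_k-\alpha\Delta_{k+1}^2.
\end{equation}
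The next lemma is the part of the analysis in \cite{lu} that does not use C4.

\begin{lemm}\label{lem:run}
PIRE generates a run with $\alpha=\mu-L/2$, $\beta=\mu+L$ and any $D\ge F(x^0)$. In every run, $\sum_k\Delta_k^2\le\bar\Delta^2$ and all accumulation points of $\{x^k\}$ are stationary.
\end{lemm}

\begin{proof}
By optimality there is $v^k\in\partial\ip{w^k}{g}(x^{k+1})$ with
\begin{equation}\label{eq:opt}
\mu(x^k-x^{k+1})=\nabla h(x^k)+\lambda v^k.
\end{equation}
Convexity gives
$\lambda\ip{w^k}{g(x^{k+1})-g(x^k)}\le-\ip{\nabla h(x^k)}{x^{k+1}-x^k}-\mu\Delta_k^2$.
Adding $h(x^{k+1})\le h(x^k)+\ip{\nabla h(x^k)}{x^{k+1}-x^k}+\frac L2\Delta_k^2$ proves the first inequality in (\ref{eq:step}). The second holds for $r^k=\nabla h(x^{k+1})+\lambda v^k$, by (\ref{eq:opt}) and C3.

In any run, (\ref{eq:desc}) gives $\sum_k\Delta_k^2\le\bar\Delta^2$, so $\Delta_k\to0$ and $r^k\to0$. Suppose $x^k\to x^*$ along a subsequence. We may assume that $w^k\to w^*$ along it, and then $w^*\in\mathcal W(x^*)$ by continuity. Passing to the limit in
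\[
\lambda\ip{w^k}{g(y)-g(x^{k+1})}\ge\ip{r^k-\nabla h(x^{k+1})}{y-x^{k+1}},\qquad y\in\R^n,
\]
gives $0\in\mathcal R(x^*,w^*)$.
\end{proof}

\section{Convergence Analysis of PIRE}

Our main substitute for C4 is the following.
\begin{itemize}
\item[\textbf{C5}] For each $D$, the tuples $(x,x^+,w,r)$ with $F(x)\le D$, $F(x^+)\le D$, $\|x^+-x\|\le1$, $w\in\mathcal W(x)$ and $r\in\mathcal R(x^+,w)$ have two properties.
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$ there is $\rho_\varepsilon$ such that $\ip{r}{x^+}\ge-\varepsilon\|r\|\,\|x^+\|$ whenever $\|x^+\|\ge\rho_\varepsilon$.
\item There is $K$ such that $\|g(x^+)-g(x)\|\le K(1+\|x^+\|)\|x^+-x\|$.
\end{enumerate}
\end{itemize}
Part (a) is the angle condition. It requires no growth of $F$ and no lower bound on $\|r\|$. Part (b) only limits the growth of $g$.

The second substitute refers to a finite family $\mathcal U$ of linear subspaces of $\R^n$. Call a point $z$ \emph{$R$-separated} if, for each $U\in\mathcal U$, either $z\in U$ or $\dist(z,U)\ge R$.
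\begin{itemize}
\item[\textbf{C6}] For each $D$ there are a finite family $\mathcal U$ and a function $R:[0,\infty)\to(0,\infty)$ with the following property. If $F(x)\le D$, $\|x-z\|\le\rho$ and $z$ is $R(\rho)$-separated, then $\ip{\nabla h(x)}{z}\ge0$, and $\ip{v}{z}\ge0$ for all $i$ and all $v\in\partial g_i(x)$.
\end{itemize}
Condition C4 implies C6: take $\mathcal U=\{\{0\}\}$, and take $R(\rho)$ so large that only $z=0$ can occur. In Section \ref{sec:app} we verify C5 and C6 for models that are not coercive.

To use C6 we need a suitable Lyapunov function. The construction is the one introduced by Graf \cite{graf} in many-body scattering theory.

\begin{lemm}\label{lem:graf}
Given $\mathcal U$ and $R:[0,\infty)\to(0,\infty)$, there are $C>0$ and $V:\R^n\to\R$ such that $\|x\|^2\le V(x)\le\|x\|^2+C^2$ and the following holds. For every $x$ there are $\rho\in[0,C]$ and an $R(\rho)$-separated point $z$ with $\|x-z\|\le\rho$, $\|z\|\le\|x\|$ and
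\begin{equation}\label{eq:V}
V(y)\ge V(x)+2\ip{z}{y-x}\quad\text{for all }y.
\end{equation}
\end{lemm}

\begin{proof}
Enlarge $\mathcal U$ so that it contains $\R^n$ and is closed under intersection. For $U,U'\in\mathcal U$, the seminorms $\dist(\cdot,U')$ and $\dist(\cdot,U\cap U')$ have the same kernel on $U$. So there is $\sigma>0$ such that $\dist(z,U')\ge\sigma\dist(z,U\cap U')$ for all $U,U'\in\mathcal U$ and $z\in U$. Define
\begin{equation}\label{eq:radii}
\rho_0=0,\qquad \rho_{j+1}^2=\rho_j^2+R(\rho_j)^2/\sigma^2,\qquad C=\rho_n,
\end{equation}
and, with $P_U$ the orthogonal projection onto $U$,
\[
V(x)=\max_{U\in\mathcal U}\bigl\{\|P_Ux\|^2+\rho_{\operatorname{codim}U}^2\bigr\}.
\]
The two bounds on $V$ are immediate. Let $U$ attain the maximum at $x$, and put $j=\operatorname{codim}U$, $\rho=\rho_j$ and $z=P_Ux$. Convexity of $\|P_U\cdot\|^2$ gives (\ref{eq:V}). Comparing $U$ with $\R^n$ gives $\|x-z\|\le\rho$. If $U'\in\mathcal U$ does not contain $z$, then $U\cap U'$ has codimension at least $j+1$. Comparing $U$ with $U\cap U'$ gives
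\[
\dist(z,U\cap U')^2=\|P_Ux\|^2-\|P_{U\cap U'}x\|^2\ge\rho_{j+1}^2-\rho_j^2 .
\]
Hence $\dist(z,U')\ge R(\rho)$.
\end{proof}

\begin{theo}\label{thm:bdd}
Assume C1--C3 and C6, and let $\mu>L/2$. For each $D$ there is $C$ such that every PIRE sequence with $F(x^0)\le D$ has the following properties.
\begin{enumerate}[(1)]
\item $\|x^k\|^2\le\|x^0\|^2+C^2$ for all $k$.
\item The sequence has accumulation points, and all of them are stationary.
\end{enumerate}
\end{theo}

\begin{proof}
Take $\mathcal U$ and $R$ from C6, and apply Lemma \ref{lem:graf} to the function $\rho\mapsto R(\rho+\bar\Delta)$. Let $z$ and $\rho$ correspond to the point $x^{k+1}$. Both $x^k$ and $x^{k+1}$ lie in $\{F\le D\}$ and within distance $\rho+\bar\Delta$ of $z$. The vector $v^k$ in (\ref{eq:opt}) is a nonnegative combination of subgradients of the $g_i$ at $x^{k+1}$. Thus C6 gives $\ip{\nabla h(x^k)}{z}\ge0$ and $\ip{v^k}{z}\ge0$. By (\ref{eq:V}) and (\ref{eq:opt}),
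\begin{equation}\label{eq:Vdec}
V(x^k)-V(x^{k+1})\ge\frac2\mu\ip{\nabla h(x^k)+\lambda v^k}{z},
\end{equation}
and the right side is nonnegative. Therefore $\|x^k\|^2\le V(x^k)\le V(x^0)\le\|x^0\|^2+C^2$. Part (2) follows from Lemma \ref{lem:run}.
\end{proof}

We say that the data are \emph{definable} if $f$, $g$ and $h$ are definable in one o-minimal expansion of the real field \cite{vdd,vdm}. One such structure, $\R_{\mathrm{an,exp}}$, contains all semialgebraic functions together with $\exp$, $\log$, real powers and $\arctan$. It contains every loss and penalty named in this paper.

\begin{theo}[Main theorem]\label{thm:main}
Assume C1--C3 and C5, and let the data be definable. For all $\alpha,\beta,B>0$ there is $\Lambda<\infty$ such that every run with constants $\alpha,\beta$ and $\|x^0\|\le B$ has the following properties.
\begin{enumerate}[(1)]
\item $\sum_{k\ge0}\|x^{k+1}-x^k\|\le\Lambda$.
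\item The whole sequence $\{x^k\}$ converges to a stationary point of (\ref{eq:P}).
\item For every $N\ge1$, $\ \min_{0\le k<N}\|x^{k+1}-x^k\|^2\le\Lambda^2/N^2$.
\end{enumerate}
In particular this holds for PIRE with any $\mu>L/2$ and any choice of the weights.
\end{theo}

The proof is in the Supplementary Material. The next proposition gives general ways to check C5.

\begin{prop}\label{prop:C5}
Condition C5(a) holds in each of the following cases.
\begin{enumerate}[(1)]
\item C6 holds. In particular, C4 is sufficient.
\item $h$ is convex, and one ball contains, for every $w\in[0,W]^d$, a solution of
\begin{equation}\label{eq:weighted}
\min_x\ h(x)+\lambda\ip{w}{g(x)}.
\end{equation}
\end{enumerate}
Condition C5(b) holds under C4, and also when $\|g(x)\|=O(\|x\|^2)$ at infinity.
\end{prop}

\begin{proof}
In case (1), Lemma \ref{lem:graf} and C6 give a point $z$ with $\|x^+-z\|\le C$ and $\ip{r}{z}\ge0$. In case (2), let $\bar x$ solve (\ref{eq:weighted}) with $\|\bar x\|\le C$. By convexity, $z=x^+-\bar x$ has the same two properties. In both cases $\ip{r}{x^+}\ge-C\|r\|$, which implies C5(a).

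A convex function with values in $[0,c]$ on the ball of radius $2\rho$ is $(c/\rho)$-Lipschitz on the ball of radius $\rho$. This proves both claims about C5(b).
\end{proof}

Three remarks clarify the scope of these results.
\begin{enumerate}[(1)]
\item Some condition at infinity is necessary. If $h$ is convex and (\ref{eq:weighted}) has no solution for some $w$, take $f=\ip{w}{\cdot}$ and $w^k=w$. An accumulation point would solve (\ref{eq:weighted}), so $\|x^k\|\to\infty$. Case (2) is a partial converse. For definable data satisfying C5(b), uniformly bounded solutions of the convex problems (\ref{eq:weighted}) force convergence for every concave $f$.
\item For a sequence already known to be bounded, finite length follows from the KL arguments cited above. The new content of Theorem \ref{thm:main} is that escape to infinity is impossible, uniformly in the starting point and the weights. Without an assumption such as definability, even bounded descent sequences need not converge \cite{absil}.
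\item The constant $\Lambda$ is not explicit. The constant $C$ is given by (\ref{eq:radii}), but it may grow rapidly with $n$. The proof of Theorem \ref{thm:bdd}(1) does not use the bound $W$.
\end{enumerate}

\section{PIRE with Multiple Splitting}

Let $x=(x_1,\dots,x_S)$ be divided into blocks, and suppose that $g(x)=\sum_sg^{(s)}(x_s)$, where each $g^{(s)}$ has convex components. This includes the multi-variable problem of \cite{lu}. Both splitting methods choose $w^k\in\mathcal W(x^k)$ and set
\begin{equation}\label{eq:block}
x_s^{k+1}=\arg\min_{x_s}\ \lambda\ip{w^k}{g^{(s)}(x_s)}+\ip{\nabla_sh(y^{k,s})}{x_s}+\frac{\mu_s}{2}\|x_s-x_s^k\|^2
\end{equation}
with $\mu_s>0$. They differ in the point $y^{k,s}$.

\subsection{PIRE with Parallel Splitting}

PIRE-PS takes $y^{k,s}=x^k$. Let $M=\operatorname{diag}(\mu_1I,\dots,\mu_SI)$ and $\|x\|_M^2=\ip{x}{Mx}$. We require that, for some $\alpha>0$ and all $x,y$,
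\begin{equation}\label{eq:PS}
h(y)\le h(x)+\ip{\nabla h(x)}{y-x}+\|y-x\|_M^2-\alpha\|y-x\|^2 .
\end{equation}
This holds if $\min_s\mu_s>L/2$. For the least squares loss it is equivalent to $2M\succ A^TA$.

For that loss, with $A=[A_1,\dots,A_S]$, it is asserted in \cite{lu} that $\mu_s>\|A_s\|^2/2$ suffices. It does not, even under C4. Take $A=[1,1,1]$, $b=0$, the $\ell_1$ penalty and $\mu_1=\mu_2=\mu_3=1$. If $|t|>\lambda$, the point $(t,t,t)$ is mapped to $(t',t',t')$ with $|t'|=2|t|-\lambda$, and the iterates diverge. For this reason we use (\ref{eq:PS}).

\subsection{PIRE with Alternative Updating}

PIRE-AU takes $y^{k,s}=(x_1^{k+1},\dots,x_{s-1}^{k+1},x_s^k,\dots,x_S^k)$. We require $\mu_s>L_s/2$, where $L_s$ is a Lipschitz constant of $\nabla_sh$ with respect to $x_s$. With these step sizes, the results of the previous section carry over as follows.

\begin{theo}\label{thm:split}
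Assume C1--C3.
\begin{enumerate}[(1)]
\item If C5 holds and the data are definable, the conclusions of Theorem \ref{thm:main} hold for PIRE-PS and PIRE-AU.
\item If C6 holds, the conclusions of Theorem \ref{thm:bdd} hold for PIRE-PS, with $\|\cdot\|_M$ in place of $\|\cdot\|$.
\end{enumerate}
\end{theo}

In part (1), and hence in Theorem \ref{thm:main}, the right angle in C5(a) cannot be replaced by any larger angle.

\begin{prop}\label{prop:sharp}
For every $\varepsilon>0$ there is a semialgebraic instance of (\ref{eq:P}) in $\R^2$ that satisfies C1--C3, C5(b), and C5(a) for this value of $\varepsilon$, and on which a PIRE-PS sequence with $\min_s\mu_s>L/2$ tends to infinity.
\end{prop}

Both proofs are in the Supplementary Material.

\section{Applications}\label{sec:app}

\subsection{Regression and Multi-Task Feature Learning}

Call a convex function \emph{elementary} if it is a finite sum of functions of the following three kinds:
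\begin{enumerate}[(i)]
\item $\gamma(Hx)$, where $H$ is any matrix and $\gamma$ is finite, convex and coercive;
\item $\gamma(\ip{a}{x})$, where $\gamma:\R\to\R$ is convex and attains its minimum;
\item $\max_j\{\ip{a_j}{x}+c_j\}$, a finite maximum that is bounded below.
\end{enumerate}

\begin{coro}\label{cor:models}
Assume C1--C3. Let every $g_i$ be elementary. Let $h$ be elementary, or of the form $\ell(Ax)$ with $\ell$ coercive on the range of $A$ and possibly nonconvex. Then C6 holds, so PIRE and PIRE-PS are bounded for every $f$. If moreover the data are definable and $\|g(x)\|=O(\|x\|^2)$, then PIRE, PIRE-PS and PIRE-AU converge to a stationary point from every starting point, with the bounds of Theorem \ref{thm:main}.
\end{coro}

\begin{proof}
We check C6 for each summand separately, and then take the union of the families $\mathcal U$ and the maximum of the functions $R$. Let $\|x-z\|\le\rho$, and let $z$ be $R$-separated with $R$ sufficiently large in terms of $\rho$ and $D$. Let $v$ be a subgradient of the summand at $x$.

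For (i), use the subspace $\ker H$. Convexity gives $\ip{v}{z}\ge\gamma(Hx)-\gamma(H(x-z))$. If $Hz=0$, the right side vanishes. Otherwise $\|Hx\|$ is large while $\|H(x-z)\|\le\|H\|\rho$, so the right side is nonnegative.

For (ii), use $a^\perp$. If $\ip{a}{z}>0$, then $\ip{a}{x}$ exceeds a fixed minimizer of $\gamma$, so $v$ is a nonnegative multiple of $a$. The case $\ip{a}{z}<0$ is symmetric, and $\ip{a}{z}=0$ gives $\ip{v}{z}=0$.

For (iii), use the subspaces $a_j^\perp$. If $\ip{a_j}{z}<0$, then $\ip{a_j}{x}+c_j$ lies below the infimum of the function, so $j$ is not active at $x$. Hence $\ip{v}{z}\ge0$.

For $h=\ell(Ax)$, use $\ker A$. Since $f\ge0$, the inequality $F(x)\le D$ bounds $\|Ax\|$, and hence $\|Az\|$. This forces $z\in\ker A$, so $\ip{\nabla h(x)}{z}=0$.

The remaining claims follow from Proposition \ref{prop:C5} and Theorems \ref{thm:bdd}--\ref{thm:split}.
\end{proof}

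The corollary places no condition on the design matrix. It covers the least squares, Huber, Cauchy and squared hinge losses. The components of $g$ may be absolute values, squares, norms of overlapping groups, or absolute differences. The function $f$ may be built from any of the penalties in the introduction. It may also be nonseparable, like the sum of the smallest entries in the trimmed Lasso. In particular, all three algorithms converge on the capped-$\ell_1$ multi-task model of \cite{lu}.

\subsection{Sparse Logistic Regression}

Absorbing the labels into the vectors $a_j$, let
\begin{equation}\label{eq:logistic}
h(x)=\frac1m\sum_{j=1}^m\log\bigl(1+e^{-\ip{a_j}{x}}\bigr),\qquad g(x)=|x|,\qquad f(y)=\sum_{i=1}^n\phi(y_i).
\end{equation}
Here $\phi:\R_+\to\R_+$ is concave, nondecreasing and Lipschitz, with right derivative $\phi'$. When the two classes are linearly separable, $h$ has no minimizer and pushes the iterates outward. The tail of $\phi'$ decides whether the penalty can stop them.

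\begin{theo}\label{thm:log}
For the model (\ref{eq:logistic}) the following statements hold.
\begin{enumerate}[(1)]
\item Every PIRE sequence satisfies $\|x^k\|=O(\log k)$.
\item PIRE is bounded for all data sets and all starting points if and only if
\begin{equation}\label{eq:tail}
\limsup_{t\to\infty}\ t^{-1}\log\phi'(t)=0,
\end{equation}
where $\log0=-\infty$. If (\ref{eq:tail}) fails, the order $\log k$ is attained.
\item If (\ref{eq:tail}) holds and $\phi$ is definable in an o-minimal structure containing $\exp$, then C5 holds. Hence PIRE, PIRE-PS and PIRE-AU converge on every data set.
\end{enumerate}
\end{theo}

\begin{proof}
Choose $c_1,c_2>0$ with $c_1\le\|a_j\|\le c_2$ for all nonzero $a_j$. Let $\mathcal U$ consist of the subspaces $a_j^\perp$ and the coordinate hyperplanes. For $T>0$, apply Lemma \ref{lem:graf} with $R(\rho)=2(\rho+T)$. By (\ref{eq:radii}), $C=C_0T$ with $C_0$ independent of $T$.

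Let $z$ and $\rho$ correspond to a point $x^+$, and let $\|y-x^+\|\le T$. Then $\|y-z\|\le\rho+T$. Let $a$ be one of the $a_j$ or a coordinate vector. If $\ip{a}{z}\ne0$, then $\ip{a}{y}$ has the same sign as $\ip{a}{z}$, and $|\ip{a}{y}|\ge T\|a\|$. It follows that
\[
\ip{\nabla h(y)}{z}=-\frac1m\sum_j\frac{\ip{a_j}{z}}{1+e^{\ip{a_j}{y}}}\ge-c_2e^{-c_1T}\|z\|.
\]
It also follows, for any $x$, $w\in\mathcal W(x)$ and $v\in\partial\ip{w}{g}(x^+)$, that $\ip{v}{z}=\sum_iw_i|z_i|\ge\phi'(\|x\|)\|z\|$. Together,
\begin{equation}\label{eq:key}
\ip{\nabla h(y)+\lambda v}{z}\ge\bigl(\lambda\phi'(\|x\|)-c_2e^{-c_1T}\bigr)\|z\|.
\end{equation}
When $T\ge\bar\Delta$, we may take $x=y=x^k$ and $x^+=x^{k+1}$, and insert (\ref{eq:key}) into (\ref{eq:Vdec}).

(1) Since $\phi'\ge0$ and $\|z\|\le\sqrt{V(x^{k+1})}$, we obtain
$\sqrt{V(x^{k+1})}\le\sqrt{V(x^k)}+2c_2e^{-c_1T}/\mu$.
Thus $\|x^N\|\le\|x^0\|+C_0T+2c_2Ne^{-c_1T}/\mu$. Take $T=\bar\Delta+c_1^{-1}\log N$ for $N\ge2$.

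(2) Suppose (\ref{eq:tail}) holds, and put $C_1=\sqrt{1+C_0^2}$. There is $T>\max\{\bar\Delta,\|x^0\|\}$ with $\lambda\phi'(C_1T)\ge c_2e^{-c_1T}$. For this $T$ we have $V(x^0)\le C_1^2T^2$. If $V(x^k)\le C_1^2T^2$, then $\|x^k\|\le C_1T$, so the right side of (\ref{eq:key}) is nonnegative and $V(x^{k+1})\le V(x^k)$. By induction the sequence is bounded.

Suppose (\ref{eq:tail}) fails. Since $\phi'$ is bounded, the upper limit is negative. So for some $a>0$, both one-sided derivatives of $\phi$ at $t$ are at most $e^{-2at}$ for all large $t$. Take $n=m=1$ and $a_1=a$. If $x^0$ is large, then for all $k$
\[
x^{k+1}\ge x^k+\frac1\mu\Bigl(\frac{a}{1+e^{ax^k}}-\lambda e^{-2ax^k}\Bigr)\ge x^k+\frac{a}{4\mu}e^{-ax^k}.
\]
Hence $e^{ax^{k+1}}\ge e^{ax^k}+a^2/(4\mu)$, and $x^k\ge a^{-1}\log(a^2k/(4\mu))$.

(3) By definability, the upper limit in (\ref{eq:tail}) is a limit. Given $\varepsilon>0$ and a tuple as in C5, use (\ref{eq:key}) with $y=x^+$ and $T=\varepsilon\|x^+\|/C_0$. Since $\|x\|\le\|x^+\|+1$, the right side is nonnegative when $\|x^+\|$ is large. Then $\ip{r}{x^+}\ge\ip{r}{x^+-z}\ge-\varepsilon\|r\|\,\|x^+\|$. Condition C5(b) holds because $g$ is Lipschitz.
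\end{proof}

Thus the fraction and arctangent penalties always give convergence, although $F$ need not be coercive. With SCAD, MCP, the capped-$\ell_1$ penalty or the exponential penalty, PIRE can diverge. For these penalties Corollary \ref{cor:models} still applies whenever $h$ has a minimizer, because $h$ is then coercive on the span of the $a_j$.

\section{Conclusions}

We have shown that PIRE does not need a coercive objective. For definable data, an angle condition at infinity gives convergence of PIRE and of both splitting versions, with a uniform length bound. For the usual regression models, PIRE and PIRE-PS are bounded for every concave penalty. We have not proved that PIRE-AU is bounded without definability. We also do not know whether PIRE with a single scalar step size tolerates a larger angle in C5(a).

\newpage
\appendix
\begin{center}
{\LARGE\textbf{Supplementary Material}}
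\end{center}

This supplement contains the proofs of Theorem \ref{thm:main}, Theorem \ref{thm:split} and Proposition \ref{prop:sharp}.

\section{Proof of Theorem \ref{thm:main}}

We use the following standard facts about o-minimal structures \cite{vdd,vdm}.
\begin{itemize}
\item[(O1)] Sets and functions obtained from definable ones by first-order formulas are definable. A definable subset of $\R$ is a finite union of points and intervals.
\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] The domain of a definable function of one variable splits into finitely many points and open intervals, such that the function is $C^1$ and monotone on each interval. In a definable family, the number of pieces is bounded.
\item[(O4)] If $G:\R^2\to\R$ is definable, there are $\bar\rho$ and definable $C^1$ functions $b_1<\dots<b_q$ on $(\bar\rho,\infty)$ with the following property. On each of their graphs, and on each open band into which the graphs cut $(\bar\rho,\infty)\times\R$, the function $G$ is $C^1$ and has constant sign (positive, zero or negative).
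\end{itemize}

Fix $\alpha,\beta,B$. Since $F$ is nonincreasing along runs, we may take $D=\max_{\|x\|\le B}F(x)$. The set of all steps is definable by (O1). For a step $\tau=(x,x^+,w,r)$ put
\[
\nu(\tau)=1+\|x^+\|,\qquad Q(\tau)=\nu(\tau)\Delta(\tau),
\]
and in a run write $\nu_k=\nu(\tau_k)$. If $Q(\tau)\le1$, then $\Delta(\tau)\le1$, so C5 applies to $\tau$. In particular,
\begin{equation}\label{eq:Q}
\nu\|r\|\le\beta Q,\qquad\|g(x^+)-g(x)\|\le KQ\qquad\text{whenever }Q\le1.
\end{equation}

Lemmas \ref{lem:chain}--\ref{lem:length} bound the length of a run inside a ball. Lemmas \ref{lem:hardy} and \ref{lem:barrier} show that a run cannot escape while $E_k$ decreases toward a given level. An induction over the levels then finishes the proof.

\begin{lemm}\label{lem:chain}
Let $\tau(t)$ be a curve of steps on an open interval. Suppose that $x^+$, $w$, $g(x)$, $g(x^+)$ and $f(g(x))$ are differentiable in $t$. Then
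\begin{equation}\label{eq:chain}
\frac{d}{dt}E(\tau)=\ip{r}{\dot x^+}+\lambda\ip{\dot w}{g(x^+)-g(x)}.
\end{equation}
\end{lemm}

\begin{proof}
Fix $t_0$, and write $r(t_0)=\nabla h(x^+(t_0))+\lambda v$. The function $f(g(x(t)))-\ip{w(t_0)}{g(x(t))}$ has a maximum at $t_0$. The function $\ip{w(t_0)}{g(x^+(t))}-\ip{v}{x^+(t)}$ has a minimum at $t_0$. So both derivatives vanish at $t_0$. Substituting these two identities into the derivative of $E$ gives (\ref{eq:chain}).
\end{proof}

The next lemma adapts to steps the argument of Kurdyka \cite{kurdyka} and the finiteness of asymptotic critical values \cite{kos,dacunto}. With $\inf\emptyset=\infty$, define for $\rho\ge2$
\begin{align*}
\psi_\rho(t)&=\min\bigl\{1,\ \inf\{Q(\tau):E(\tau)=t,\ \rho/2\le\nu(\tau)\le\rho\}\bigr\},\\
\psi_*(t)&=\min\bigl\{1,\ \inf\{Q(\tau):E(\tau)=t\}\bigr\}=\inf_{i\ge1}\psi_{2^i}(t).
\end{align*}

\begin{lemm}\label{lem:shell}
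The integrals $\int_{\underline F}^Ddt/\psi_\rho(t)$ are bounded uniformly in $\rho\ge2$. The function $\psi_*$ is positive and continuous outside a finite set.
\end{lemm}

\begin{proof}
For $\eta>0$ and $\psi_\rho(t)<1$, use (O2) to select a step, definably in $(t,\rho,\eta)$, such that
\[
E=t,\qquad\rho/2\le\nu\le\rho,\qquad Q<\min\{1,\psi_\rho(t)+\eta\}.
\]
Fix $\rho$ and $\eta$. By (O3), the set $\{t:\psi_\rho(t)<1\}$ splits into at most $p$ points and open intervals, where $p$ does not depend on $\rho$ or $\eta$. On each interval Lemma \ref{lem:chain} applies, and all coordinates of $x^+$ and $w$ are monotone. There (\ref{eq:chain}) and (\ref{eq:Q}) give
\[
1\le(\psi_\rho(t)+\eta)\bigl(2\beta\|\dot x^+\|/\rho+\lambda K\|\dot w\|\bigr).
\]
On each interval, a coordinate of $x^+/\rho$ varies by at most $2$, and a coordinate of $w$ by at most $W$. Therefore
\[
\int_{\underline F}^D\frac{dt}{\psi_\rho(t)+\eta}\le D-\underline F+p\,(4\beta n+\lambda KWd).
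\]
Letting $\eta\downarrow0$ proves the first claim.

In particular, for almost every $t$ all the numbers $\psi_{2^i}(t)$ are positive. By (O3), $\lim_{\rho\to\infty}\psi_\rho(t)$ exists for each $t$. By Fatou's lemma this limit is positive for almost every $t$. Hence $\psi_*>0$ almost everywhere. Since $\psi_*$ is definable, (O1) and (O3) give the second claim.
\end{proof}

We next derive a length estimate of the kind used in \cite{josz}.

\begin{lemm}\label{lem:length}
For each $\rho\ge2$ there is a finite nondecreasing function $\omega_\rho$ on $[0,\infty)$, with $\omega_\rho(\eta)\to0$ as $\eta\downarrow0$, such that the following holds. If a run satisfies $\nu_k\le\rho$ for $j\le k\le l$, then
\[
\sum_{k=j+1}^l\Delta_k\le\omega_\rho(E_j-E_l).
\]
\end{lemm}

\begin{proof}
Let $\chi=\rho^{-1}\min\{\psi_{2^i}:1\le i\le\lceil\log_2\rho\rceil\}$. Then $\Delta(\tau)\ge\chi(E(\tau))$ whenever $\nu(\tau)\le\rho$. By Lemma \ref{lem:shell}, $1/\chi$ is integrable on $[\underline F,D]$. Since $\chi$ is definable, we can mark $p$ points of this interval, including its endpoints, so that $\chi$ is positive and monotone between consecutive marked points.

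We claim that
\begin{equation}\label{eq:half}
\Delta_{k+1}\le\frac{\Delta_k}2+\frac2\alpha\int_{E_{k+1}}^{E_k}\frac{dt}{\chi(t)}
\end{equation}
for all but at most $2p$ indices $k$ with $j\le k<l$. We may assume $\Delta_{k+1}>\Delta_k/2$. Then $E_{k+1}<E_k$ by (\ref{eq:desc}). Each marked point lies in at most two nondegenerate intervals $[E_{k+1},E_k]$. On an interval that contains no marked point, $\chi\le\max\{\Delta_k,\Delta_{k+1}\}\le2\Delta_{k+1}$ by monotonicity. By (\ref{eq:desc}), the integral is then at least $\alpha\Delta_{k+1}/2$. This proves the claim.

Put $\eta=E_j-E_l$. By (\ref{eq:desc}), $\Delta_k\le\sqrt{\eta/\alpha}$ for $j<k\le l$. Use this bound for $\Delta_{j+1}$ and for the exceptional indices, and use (\ref{eq:half}) for the others. Summing gives the lemma with
\[
\omega_\rho(\eta)=(4p+2)\sqrt{\eta/\alpha}+\frac4\alpha\sup_{I}\int_I\frac{dt}{\chi(t)},
\]
where $I$ ranges over the subintervals of $[\underline F,D]$ of length at most $\eta$.
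\end{proof}

The barrier will solve a differential equation, so it need not be definable in the given structure. It does not oscillate, however. This is a classical fact, and a simple case of the principle behind \cite{speissegger}. We include the proof.

\begin{lemm}\label{lem:hardy}
Let $\Gamma:(0,\infty)^2\to\R$ be definable and locally Lipschitz. Let $\zeta:[\rho_0,\infty)\to(0,\infty)$ solve $\dot\zeta=\Gamma(\rho,\zeta)$. Let $\mathcal H$ be the set of germs at $+\infty$ of the functions $\rho\mapsto G(\rho,\zeta(\rho))$ with $G:\R^2\to\R$ definable. Then every $\xi\in\mathcal H$ is eventually $C^1$ and monotone, and $\dot\xi\in\mathcal H$. If $\xi$ is bounded, then $\rho\dot\xi\to0$.
\end{lemm}

\begin{proof}
Let $\xi=G(\rho,\zeta)$, and take $b_1,\dots,b_q$ from (O4). If $b_i$ is eventually nonpositive, it eventually stays below $\zeta$. Otherwise $b_i$ is eventually positive, and the definable function $\dot b_i-\Gamma(\rho,b_i)$ eventually has constant sign. If this sign is nonzero, then the derivative of $\zeta-b_i$ has the same strict sign at all large zeros of $\zeta-b_i$, so there is at most one such zero. If the sign is zero, then by uniqueness of solutions $\zeta$ and $b_i$ eventually coincide or eventually never meet.

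So the graph of $\zeta$ eventually lies in one graph or in one band, and $\xi$ eventually has constant sign. In the first case $\xi$ is eventually definable and $C^1$. In the second case $\dot\xi=(\partial_1G+\Gamma\,\partial_2G)(\rho,\zeta)$. In both cases $\dot\xi\in\mathcal H$. Thus $\dot\xi$ also has eventually constant sign, and $\xi$ is eventually monotone.

Finally, $\rho\dot\xi$ belongs to $\mathcal H$, so it has a limit in $[-\infty,\infty]$. A nonzero limit would make $\xi$ unbounded.
\end{proof}

The next lemma is the central step, and the only place where C5(a) is used.

\begin{lemm}\label{lem:barrier}
For each $c\in\R$ there is $\delta>0$ with the following property. For every $\rho_0\ge1$ there is $\rho_1<\infty$ such that, in every run and for all $j\le l$,
\[
c<E_l\le E_j\le c+\delta\ \text{ and }\ \nu_j+\Delta_j\le\rho_0\quad\Longrightarrow\quad\nu_l\le\rho_1 .
\]
\end{lemm}

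\begin{proof}
\emph{Construction of the barrier.} By Lemma \ref{lem:shell}, choose $\delta$ so that $\psi_*$ is positive and continuous on $(c,c+\delta]$. Write $u(\tau)=E(\tau)-c$. For $\rho,t>0$ define
\[
J_\tau(\rho,t)=Q(\tau)+\Bigl(1-\frac{u(\tau)}t\Bigr)_++\Bigl(\frac{\nu(\tau)}\rho-1\Bigr)_+,\qquad
\Psi(\rho,t)=\min\Bigl\{1,\inf_{\tau:\,0<u(\tau)\le\delta}J_\tau(\rho,t)\Bigr\}.
\]
The function $\Psi$ is definable. Each function $\min\{1,J_\tau\}$ is continuous and piecewise smooth, with partial derivatives bounded in absolute value by $2/\rho$ and $1/t$. Hence $\Psi$ is locally Lipschitz. Since $J_\tau>1/2$ when $u(\tau)<t/2$, we also have
\begin{equation}\label{eq:lower}
\Psi(\rho,t)\ge\min\Bigl\{\tfrac12,\ \inf_{t/2\le u\le\delta}\psi_*(c+u)\Bigr\}>0 .
\end{equation}
Let $\zeta:[\rho_0,\rho_1)\to(0,\delta]$ be the maximal forward solution of
\begin{equation}\label{eq:ode}
\rho\,\dot\zeta=-\alpha\Psi(\rho,\zeta),\qquad\zeta(\rho_0)=\delta .
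\end{equation}
It is strictly decreasing, and $\zeta\to0$ as $\rho\to\rho_1$. For $\rho_1<\infty$ this follows from maximality. For $\rho_1=\infty$ it follows from (\ref{eq:lower}) and $\int^\infty d\rho/\rho=\infty$.

\medskip
\emph{The barrier reaches zero at a finite radius.} Suppose that $\rho_1=\infty$, and let $\mathcal H$ be as in Lemma \ref{lem:hardy}. Since $\zeta\in\mathcal H$ is bounded, $\Psi(\rho,\zeta(\rho))=-\rho\dot\zeta/\alpha\to0$. On the set $\{\Psi<1/4\}$, use (O2) to select a step $\tau(\rho,t)$ with $0<u\le\delta$ and $J_\tau(\rho,t)\le2\Psi(\rho,t)$. Consider the curve $\rho\mapsto\tau(\rho,\zeta(\rho))$ for large $\rho$. Every definable function of this step belongs to $\mathcal H$, so Lemma \ref{lem:chain} applies to the curve. Along it,
\begin{equation}\label{eq:curve}
Q\le-\frac{2\rho\dot\zeta}{\alpha}\to0,\qquad u\ge\frac\zeta2,\qquad\nu\le2\rho .
\end{equation}
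Since $Q\ge\psi_*(c+u)$, the choice of $\delta$ forces $u\to0$. We claim that
\begin{equation}\label{eq:slow}
-\rho\,\dot u\le o(1)\,Q\qquad\text{as }\rho\to\infty .
\end{equation}
By (\ref{eq:chain}) and (\ref{eq:Q}),
\[
-\rho\,\dot u\le-\ip{r}{\rho\,\dot x^+}+\lambda KQ\,\|\rho\,\dot w\|.
\]
The weights are bounded, so $\rho\dot w\to0$. If $x^+$ is bounded, then also $\rho\dot x^+\to0$, and (\ref{eq:slow}) follows from $\|r\|\le\beta Q$.

Otherwise $\gamma=\|x^+\|$ eventually increases to infinity. The germ $\rho\dot\gamma/\gamma\in\mathcal H$ is nonnegative and has a limit. This limit is at most $1$, because $\gamma\le2\rho$. The direction $\theta=x^+/\gamma$ is bounded, so $\rho\dot\theta\to0$. Now C5(a) gives
\[
-\ip{r}{\rho\,\dot x^+}=-\frac{\rho\dot\gamma}{\gamma}\ip{r}{x^+}-\gamma\ip{r}{\rho\,\dot\theta}\le o(1)\,\gamma\|r\|.
\]
Since $\gamma\|r\|\le\beta Q$, this proves (\ref{eq:slow}).

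By (\ref{eq:slow}) and (\ref{eq:curve}), $-\dot u\le-\dot\zeta/4$ for all large $\rho$. Both $u$ and $\zeta$ tend to zero, so integration from $\rho$ to $\infty$ gives $u\le\zeta/4$. This contradicts $u\ge\zeta/2>0$. Hence $\rho_1<\infty$.

\medskip
\emph{Runs stay behind the barrier.} Let $Z:(0,\delta]\to[\rho_0,\rho_1)$ be the inverse of $\zeta$. It is decreasing, and by (\ref{eq:ode})
\[
-Z'(t)=\frac{Z(t)}{\alpha\Psi(Z(t),t)} .
\]
Put $u_k=E_k-c$. We show by induction that $\nu_k+\Delta_k\le Z(u_k)$ for $j\le k\le l$. For $k=j$ this holds because $Z\ge\rho_0$. Suppose that it holds for some $k<l$. For $0<t\le u_k$ we have $Z(t)\ge\nu_k$, so both positive parts in $J_{\tau_k}(Z(t),t)$ vanish. Therefore
\[
0<\Psi(Z(t),t)\le\nu_k\Delta_k\le Z(t)\Delta_k .
\]
Thus $\Delta_k>0$, and $-Z'\ge1/(\alpha\Delta_k)$ on $(0,u_k]$. By (\ref{eq:desc}),
\[
Z(u_{k+1})-Z(u_k)\ge\frac{u_k-u_{k+1}}{\alpha\Delta_k}\ge\frac{\Delta_{k+1}^2}{\Delta_k}\ge2\Delta_{k+1}-\Delta_k .
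\]
Since $\nu_{k+1}\le\nu_k+\Delta_{k+1}$, we obtain $\nu_{k+1}+\Delta_{k+1}\le Z(u_{k+1})$. This completes the induction, and $\nu_l\le Z(u_l)<\rho_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider all runs with $\|x^0\|\le B$. Call a level $c$ \emph{safe} if there is $\rho\ge2+B$ such that, in all these runs, $\nu_k\le\rho$ whenever $E_k>c$. In that case the first index $j$ with $E_j\le c$, if there is one, satisfies
\begin{equation}\label{eq:first}
\nu_j\le\rho+\bar\Delta .
\end{equation}
The level $D$ is safe, and every level above a safe level is safe. Suppose that the infimum $c$ of the safe levels is finite.

First, $c$ itself is safe. Take $\delta$ from Lemma \ref{lem:barrier}. The level $c+\delta$ is safe, with some bound $\rho$. By (\ref{eq:first}), Lemma \ref{lem:barrier} applies with $\rho_0=\rho+2\bar\Delta$. It bounds $\nu_l$ at all indices with $c<E_l\le c+\delta$.

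Second, some level below $c$ is safe. Let $\rho$ now be a bound for the level $c$. Put $\rho'=\rho+2\bar\Delta+1$, and choose $\eta>0$ with $\omega_{\rho'}(\eta)<1$. Suppose that some run has an index $l$ with $E_l>c-\eta$ and $\nu_l>\rho+\bar\Delta+1$, and take the first such $l$. Then $\nu_k\le\rho'$ for all $k\le l$, and $E_l\le c$. Let $j$ be the first index with $E_j\le c$. By (\ref{eq:first}) and Lemma \ref{lem:length},
\[
1<\nu_l-\nu_j\le\sum_{k=j+1}^l\Delta_k\le\omega_{\rho'}(\eta)<1,
\]
which is absurd. So $c-\eta$ is safe, contrary to the choice of $c$.

Hence every level is safe. Taking a level below $\underline F$, we obtain one $\rho$ such that $\nu_k\le\rho$ for all $k$ in all these runs. Lemma \ref{lem:length} now gives part (1), with
\[
\Lambda=\bar\Delta+\omega_\rho(D-\underline F).
\]
The sequence therefore converges, and its limit is stationary by Lemma \ref{lem:run}. Part (3) follows from $N\min_{k<N}\Delta_k\le\Lambda$.
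\end{proof}

\section{Convergence Analysis of PIRE-PS}

\begin{proof}[Proof of Theorem \ref{thm:split} for PIRE-PS]
The optimality conditions of (\ref{eq:block}) give $v^k\in\partial\ip{w^k}{g}(x^{k+1})$ with
\begin{equation}\label{eq:optPS}
M(x^k-x^{k+1})=\nabla h(x^k)+\lambda v^k .
\end{equation}
By convexity,
\[
\lambda\ip{w^k}{g(x^{k+1})-g(x^k)}\le-\ip{\nabla h(x^k)}{x^{k+1}-x^k}-\|x^{k+1}-x^k\|_M^2 .
\]
Adding (\ref{eq:PS}) gives the first inequality in (\ref{eq:step}). The second holds with $r^k=\nabla h(x^{k+1})+\lambda v^k$ and $\beta=L+\max_s\mu_s$. So PIRE-PS generates a run, and part (1) follows from Theorem \ref{thm:main}.

For part (2), note that by equivalence of norms C6 remains true, with a different function $R$, when distances are measured by $\|\cdot\|_M$. Let $\bar\Delta_M=\bar\Delta\max_s\sqrt{\mu_s}$, which bounds $\|x^{k+1}-x^k\|_M$. Apply Lemma \ref{lem:graf} in the inner product $\ip{\cdot}{M\cdot}$ to the function $\rho\mapsto R(\rho+\bar\Delta_M)$. For the point $z$ corresponding to $x^{k+1}$, (\ref{eq:optPS}) and C6 give
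\[
V(x^k)-V(x^{k+1})\ge2\ip{z}{M(x^k-x^{k+1})}=2\ip{z}{\nabla h(x^k)+\lambda v^k}\ge0 .
\]
Hence $\|x^k\|_M^2\le\|x^0\|_M^2+C^2$. The accumulation points are stationary by Lemma \ref{lem:run}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\kappa=\min\{\varepsilon,1\}/3$ and $\mathcal K=\{x\in\R^2:|x_2|\le\kappa x_1\}$. Define the $C^2$ function $q$ by $q(t)=1/t$ for $t\ge1$ and $q(t)=3-3t+t^2$ for $t\le1$. Take $f=0$, $g=0$ and
\[
h(x)=x_2\,q(\|x\|^2)+\dist(x,\mathcal K)^2 .
\]
The first term is bounded and has a bounded Hessian. So $h$ is semialgebraic and bounded below, and C1--C3 and C5(b) hold.

Every sublevel set lies within a bounded distance of $\mathcal K$. At its points of large norm we therefore have $|x_2|\le\frac32\kappa\|x\|\le\frac12\|x\|$. For $\|x\|>1$, Euler's identity applied to each term gives
\[
\ip{\nabla h(x)}{x}=-\frac{x_2}{\|x\|^2}+2\dist(x,\mathcal K)^2 .
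\]
This is nonnegative if $x_2\le0$. Suppose $x_2>0$. The squared distance is convex and even in $x_2$, so its derivative in $x_2$ is nonnegative. Hence, at points of large norm in a sublevel set,
\[
\|\nabla h(x)\|\ge\partial_2h(x)\ge\frac{x_1^2-x_2^2}{\|x\|^4}\ge\frac1{2\|x\|^2}.
\]
It follows that $\ip{\nabla h(x)}{x}\ge-3\kappa\|\nabla h(x)\|\,\|x\|$ at these points. This is C5(a) for the given $\varepsilon$.

Let $e=(1,\kappa/2)$, an interior point of $\mathcal K$, and let $p=-\nabla h(e)$. Then $\ip{p}{e}>0$, and $\nabla h(te)=-p/t^2$ for $t\ge1$. The matrix
\[
M_0=\frac{pp^T}{\ip{p}{e}}+I-\frac{ee^T}{\|e\|^2}
\]
is positive definite and satisfies $M_0e=p$. Choose $\omega>0$ so that $M=\omega M_0\succ\frac L2I$. Starting from $e$, the iteration $x^{k+1}=x^k-M^{-1}\nabla h(x^k)$ gives $x^k=t_ke$ with $t_{k+1}=t_k+1/(\omega t_k^2)$. Hence $t_k\to\infty$. In an orthonormal eigenbasis of $M$, this iteration is PIRE-PS with two blocks. The change of basis preserves all the conditions verified above.
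\end{proof}

\section{Convergence Analysis of PIRE-AU}

\begin{proof}[Proof of Theorem \ref{thm:split} for PIRE-AU]
Fix $k$, and put $e_s=x_s^{k+1}-x_s^k$ and $y^{k,S+1}=x^{k+1}$. By optimality in (\ref{eq:block}) there is $v_s\in\partial\ip{w^k}{g^{(s)}}(x_s^{k+1})$ with
\[
\lambda v_s+\nabla_sh(y^{k,s})+\mu_se_s=0 .
\]
The computation in Lemma \ref{lem:run}, applied to block $s$, gives
\[
h(y^{k,s+1})-h(y^{k,s})+\lambda\ip{w^k}{g^{(s)}(x_s^{k+1})-g^{(s)}(x_s^k)}\le-\Bigl(\mu_s-\frac{L_s}2\Bigr)\|e_s\|^2 .
\]
Summing over $s$ proves the first inequality in (\ref{eq:step}) with $\alpha=\min_s(\mu_s-L_s/2)$.

The vector $r^k=\nabla h(x^{k+1})+\lambda(v_1,\dots,v_S)$ belongs to $\mathcal R(x^{k+1},w^k)$. Its $s$-th block equals $\nabla_sh(x^{k+1})-\nabla_sh(y^{k,s})-\mu_se_s$. Since $\|x^{k+1}-y^{k,s}\|\le\Delta_k$, condition C3 gives
\[
\|r^k\|\le\bigl(\sqrt S\,L+\max_s\mu_s\bigr)\Delta_k .
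\]
So PIRE-AU generates a run, and Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
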